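# Maximizing margins in about √n sweeps over a non-deterministic ZDD with polynomially many paths

Claude

*Autonomous unpublished manuscript*

## Abstract

We study margin maximization when a sample of $m$ examples with $n$ binary features is given as a non-deterministic ZDD (NZDD) of size $\|G\|$. To reach precision $\nu$, boosting makes about $1/\nu^2$ sweeps over the diagram, and cutting plane methods make about $n$. We give a randomized algorithm, in the real arithmetic model, that solves the 1-norm hard margin problem with $\sqrt n\log(1/\nu)$ linear-time sweeps, up to polylogarithmic factors. It uses additional time $(n\log(1/\nu))^{O(1)}(m\|G\|)^\delta$ for any fixed $\delta>0$. The sweeps dominate when $m$ is polynomial in $\|G\|$ and $\|G\|$ exceeds a fixed power of $n\log(1/\nu)$. The result extends to well-rounded linear programs whose constraints are the paths of a diagram. At inverse polynomial precision, about $\sqrt n$ sweeps also suffice for the 2-norm support vector machine and for soft margins in either norm. For soft margins, the outlier parameter is relaxed by a factor $1+\eta$, at an additional cost polynomial in $1/\eta$.

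*Keywords:* data compression, ZDD, margin maximization, linear programming, path following

## 1. Introduction

Fujita, Hatano and Takimoto [1] proposed to train classifiers directly on a compressed sample. They store the sample as an NZDD, a dag whose paths are the examples, and simulate each iteration of AdaBoost∗ [2] by one sweep over the dag. This maximizes the 1-norm hard margin to precision $\nu$ in $O(\nu^{-2}\log m)$ sweeps. They take their result as evidence that linear programs can be solved efficiently in compressed form. They leave the soft margin and the 2-norm support vector machine open.

Their setting has few features and a very large sample, so the main cost is the number of sweeps. On explicit data, accelerated methods need about $1/\nu$ passes [3], or about $\nu^{-2/3}$ for the 2-norm [4]. These are still powers of $1/\nu$. At high precision one can use a cutting plane method [5], since a violated constraint is found by a shortest path computation. This takes $O(n\log(n/\nu))$ sweeps, and we know of no published method that does better in this regime.

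On explicit data, the interior point method of Lee and Sidford [6] needs only about $\sqrt n\log(1/\nu)$ iterations. It has been adapted to streaming [7] and to quantum row sampling [8]. But it weights each example through a quadratic form in its features, and a quadratic form is not additive along the paths of a dag. Kurokawa et al. [9] rewrite the compressed constraints as a small linear program. Their program has a variable for every node, so interior point bounds for it grow with the diagram. For the soft margin they solve a modified problem with slack variables on the edges. On relational data, Abo-Khamis et al. [10] give a descent method for support vector machines that converges on stable instances.

In this paper, we show that the $\sqrt n$ iteration count can be combined with iterations that cost the compressed size. We solve the hard margin problem in about $\sqrt n\log(1/\nu)$ sweeps (Theorem 1), and likewise any well-rounded linear program on a diagram (Theorem 4). We treat the two open problems of [1] in about $\sqrt n$ sweeps at inverse polynomial precision, with a $1+\eta$ slack in the soft margin parameter (Theorem 2).

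All algorithms are randomized and use real arithmetic. Each bound has an additive term with a large power of $n$ and an arbitrarily small power of $m$. The improvement over cutting planes is therefore asymptotic, and applies to large diagrams with polynomially many paths.

Several ingredients come from earlier work. Our potential is a heavy-tailed version of the Gaussian variational objective, whose optimality conditions and convexity are known [11, 12]. It plays the role of the barrier in [6]. Modelling a smoothed function on a whole ball from one batch of random queries is an idea from parallel convex optimization [13, 14], and our estimator is a form of sensitivity sampling [15]. The buckets of Section 3 follow approximate counting of knapsack solutions [16, 17]. Splitting a dag into heavy and light edges by path counts is standard in grammar compression, see [18]. The new step is to choose the smoothing so that the important examples are those with large loss under a few randomly perturbed hypotheses. Such examples can be drawn from the diagram.

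## 2. Problem statement

### 2.1. Hard and soft margins

Let $h_1,\dots,h_n$ be base hypotheses with values in $\{0,1\}$. We identify a labeled instance $(x,y)$ with the vector $z=y\,(h_1(x),\dots,h_n(x))$, so that its margin under $\alpha\in\mathbb R^n$ is $\alpha\cdot z$. For a sample $z_1,\dots,z_m$ and $0<k\le m$, the *soft margin* of $\alpha$ is

$$\rho_k(\alpha)=\max_{\rho\in\mathbb R}\Big\{\rho-\frac1k\sum_{i=1}^m(\rho-\alpha\cdot z_i)_+\Big\},$$

where $(a)_+=\max\{a,0\}$. For integer $k$ this is the average of the $k$ smallest margins. For $k\le1$ it is the smallest margin, called the *hard margin*. The function $\rho_k$ is positively homogeneous and satisfies $\rho_k(\alpha)\le\|\alpha\|_1$.

Let $\rho_k^*$ be the maximum of $\rho_k$ over the unit ball of the 1-norm or of the 2-norm. For a separable sample, the 1-norm problem with $k=1$ is the problem of [1].

### 2.2. Conventions

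We charge unit cost for real arithmetic, square roots, $\exp$, $\ln$, the normal distribution function, and uniform or Gaussian random numbers. Unmarked norms of vectors and matrices are Euclidean and operator norms, and $\|v\|_{M^{-1}}^2=v^\top M^{-1}v$.

We fix $\delta\in(0,1]$. Each result has a parameter $B$ that bounds the quantities involved, and $\tilde O$ hides a factor $(\log B)^{O(1/\delta)}$. Multiplicative constants may depend on $\delta$, but exponents written $O(1)$ do not. Since $B$ can be enlarged, we assume that it exceeds a constant depending on $\delta$.

## 3. A dag representation and resampling from it

### 3.1. NZDDs and affine diagrams

An NZDD $G$ is a dag $(V,E)$ with one root and one leaf, in which each edge $e$ carries a set $\Phi(e)$ of features. By a *path* we mean a root-to-leaf path, unless another start is named. A path represents the union of its sets. No feature occurs twice on a path (Property 2 in [1]), and different paths represent different examples (Property 3). A sample is stored as two such dags, $G^+$ and $G^-$, for the two labels. They share the leaf, and two edges join them to a new root. We write

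$$\|G\|=|E|+\sum_{e\in E}|\Phi(e)|.$$

An *affine diagram* $\Gamma$ is a dag with one root and one leaf whose edges carry affine functions of $w\in\mathbb R^d$. Parallel edges are allowed, and each variable occurs on at most one edge of any path. A path $P$ represents the sum of its functions,

$$s_P(w)=a_P\cdot w+b_P.$$

The size $\|\Gamma\|$ counts edges and nonzero coefficients, and $m$ denotes the number of paths. In this section $m,d,\|\Gamma\|\le B$.

### 3.2. Drawing paths by rank

Given real lengths on the edges, let $\operatorname{rank}(P)$ be the number of paths that are at least as long as $P$.

**Lemma 1.** *In time $\tilde O(\|\Gamma\|)$ one can build a distribution $\mu$ on the paths such that $1/\mu(P)\le O(\log^3B)\operatorname{rank}(P)$ for all $P$. A path and its coefficients can be drawn in time $\tilde O(d)$. For a path $P$ drawn from any distribution built in this way on $\Gamma$, the value $\mu(P)$ can be computed in time $\tilde O(1)$.*

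*Proof.* We first make the dag shallow. Let $m_v$ be the number of paths from $v$ to the leaf. Call an edge $(v,u)$ *heavy* if $m_u>m_v/2$, and *light* otherwise. A node has at most one outgoing heavy edge, and a path has at most $\log_2m$ light edges.

Let $b=\lceil\log_2|V|\rceil$. Make copies $v_0,\dots,v_b$ of each node $v$, with the following edges:

- an empty edge $v_i\to v_{i-1}$ for $1\le i\le b$;
- an edge $v_i\to u_{i-1}$ if $2^{i-1}$ consecutive heavy edges lead from $v$ to $u$;
- an edge $v_0\to u_b$ for each light edge $(v,u)$.

Writing the length of each heavy run in binary gives a bijection between the old paths and the paths from $\mathrm{root}_b$ to $\mathrm{leaf}_0$. The new dag has $\tilde O(\|\Gamma\|)$ edges and depth $h=O(\log^2B)$.

The lengths and constant terms of the new edges are computed by doubling. Each old node stores its distance to the end of its heavy path, and a pointer to the next edge on that path that carries a variable. We can then list the variables of a new edge in time proportional to their number plus one.

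Next we partition the paths from each node $v$ of the new dag into *buckets*. A bucket stores its cardinality and a value that is at least the length of each member. If $v$ has height $i$, we maintain for all real $y$ that

$$\#\{\text{paths in buckets of value}\ge y\}\le(1+1/h)^i\,\#\{\text{paths of length}\ge y\}.\tag{1}$$

The leaf has one bucket, of value zero. At any other node, list the buckets at the heads of its outgoing edges, and add the edge lengths to their values. Sort the list by decreasing value, and let $c_1<c_2<\cdots$ be the cumulative cardinalities. Take the first unused item $j$ and merge it with all later items $j'$ satisfying $c_{j'}\le(1+1/h)c_j$. The merged bucket gets the value of item $j$. Repeat until the list is used up.

If the last merged bucket of value at least $y$ starts at item $j$, then the count at threshold $y$ was at least $c_j$ before merging and is at most $(1+1/h)c_j$ afterwards. So (1) is preserved. Each node has $O(h\log B)$ buckets, and the construction takes time $\tilde O(\|\Gamma\|)$.

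Let $\mu$ choose a uniform bucket of the root and then a uniform member. By (1), the bucket of $P$ has at most $3\operatorname{rank}(P)$ members, which proves the bound. To draw a member, descend through the merged items with probabilities proportional to their cardinalities. To find the bucket of a given path, follow it upward from the leaf. The shallow dag does not depend on the lengths, so this also works for a path drawn under other lengths. □

### 3.3. Resamplers

Let $(s_P)$ be a family of $m$ affine functions, with total hinge loss $L(x)=\sum_P(s_P(x))_+$. A *resampler* takes a point $x$ of norm $B^{O(1)}$ and builds a distribution $\mu_x$ of full support such that

$$(s_P(x))_+\le\Lambda\,\mu_x(P)\,\big(L(x)+B^{-3}\big)\quad\text{for all }P,\tag{2}$$

where $\Lambda=\tilde O(1)$. It must support draws and evaluations of $\mu_x$, as in Lemma 1, in time $\tilde O(d^2)$. We call one such construction a *sweep*.

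**Lemma 2.** *The following families have resamplers whose sweeps take time $\tilde O(\|\Gamma\|+d^2)$.*

1. *The functions $s_P$ of $\Gamma$.*
2. *The functions $x\mapsto a\,s_P(w_0+Cx)/\sigma_P$, for a given scalar $a>0$, point $w_0$ and matrix $C$, where $\sigma_P=-s_P(w_0)$. Here we assume that all $\sigma_P$ are positive, and that the new functions have gradients and constant terms bounded by $B$.*

*Proof.* For the first family, apply Lemma 1 with path lengths $s_P(x)$. Then $(s_P(x))_+\operatorname{rank}(P)\le L(x)$, which gives (2).

For the second, let $v_P\le B(\|x\|+1)$ be the value of the new function at $x$, and let $L(x)=\sum_P(v_P)_+$. For each power of two $y\in[B^{-4}/2,\,B(\|x\|+1)]$, apply Lemma 1 with the path lengths

$$a\,s_P(w_0+Cx)+y\,s_P(w_0)=\sigma_P(v_P-y).$$

These are additive along paths. Let $\mu_x$ be the average of the $O(\log B)$ resulting distributions.

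If $v_P\ge B^{-4}$, choose $y\le v_P<2y$. Every path $P'$ at least as long as $P$ has nonnegative length, so $v_{P'}\ge y$. Hence $v_P\operatorname{rank}(P)\le2L(x)$. If $v_P<B^{-4}$, then $(v_P)_+\operatorname{rank}(P)\le B^{-3}$ for any $y$. Both cases give (2). □

## 4. Maximizing margins over an NZDD

We begin with the main theorems. In both, $G$ is an NZDD for a sample of $m$ examples with $n$ features, and $0<\nu\le1/2$.

**Theorem 1.** *Let $B\ge\max\{m,n,\|G\|,\log(1/\nu)\}$. With probability at least $0.9$, one can find $\alpha$ with $\|\alpha\|_1\le1$ and 1-norm hard margin at least $\rho_1^*-\nu$ in time*

$$\tilde O\big(\sqrt n\,\|G\|\log(1/\nu)\big)+(n\log(1/\nu))^{O(1)}B^\delta.$$

**Theorem 2.** *Fix the 1-norm or the 2-norm. Let $0<\eta\le1$, $1/2\le k\le m/(1+\eta)$ and $B\ge\max\{m,n,\|G\|,1/\nu,1/\eta\}$. With probability at least $0.9$, one can find $\alpha$ in the unit ball with $\rho_{(1+\eta)k}(\alpha)\ge\rho_k^*-\nu$ in time*

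$$\tilde O\big(\sqrt n\,\|G\|\big)+(n/\eta)^{O(1)}B^\delta.$$

Taking $k=1/2$ and $\eta=1$ in Theorem 2 gives the 2-norm hard margin with no relaxation. If $B$ is polynomial in $\|G\|$, we can choose $\delta$ so that $B^\delta\le\|G\|^{1/2}$. The first terms then dominate once $\|G\|$ exceeds a fixed power of $n\log(1/\nu)$ or of $n/\eta$, respectively.

Both results follow from general theorems about an affine diagram $\Gamma$ with $m$ paths and $d$ variables. Let

$$f(w)=q(w)+L(w),\qquad q(w)=c\cdot w+\tfrac12w^\top Qw,\qquad L(w)=\sum_P(s_P(w))_+,$$

where $Q\succeq0$.

**Theorem 3.** *Suppose that $m,d,\|\Gamma\|,\|c\|,\|Q\|$ and all $\|a_P\|,|b_P|$ are at most $B$, and let $1/B\le\eta\le1/10$. With probability at least $1-\eta$, one can find $\hat w$ with*

$$q(\hat w)+(1-\eta)L(\hat w)\le\min_{\|w\|\le B}f(w)+1/B$$

*in time $\tilde O(\sqrt d\,\|\Gamma\|)+(d/\eta)^{O(1)}B^\delta$.*

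**Theorem 4.** *Let $\mathcal K=\{w:s_P(w)\le0\text{ for all }P\}$, where no $s_P$ is identically zero. Suppose we are given an ellipsoid in $\mathcal K$ with nonempty interior whose dilation by $B$ about its center contains $\mathcal K$. Let $m,d,\|\Gamma\|,\log(1/\nu)\le B$. For any $c$, with probability at least $0.9$, one can find $\hat w\in\mathcal K$ with*

$$c\cdot\hat w-\min_{\mathcal K}c\cdot w\le\nu\Big(\max_{\mathcal K}c\cdot w-\min_{\mathcal K}c\cdot w\Big)$$

*in time $\tilde O(\sqrt d\,\|\Gamma\|\log(1/\nu))+(d\log(1/\nu))^{O(1)}B^\delta$.*

The algorithm maintains a random hypothesis with mean $w$ and shape matrix $M$. It minimizes $t$ times the expected objective minus $\frac12\ln\det M$, while $t$ grows. We need two facts:

(a) the minimizer moves by a bounded distance when $t$ grows by a factor of about $1+1/\sqrt d$;

(b) a few sweeps give an accurate model of the expected loss within that distance.

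For (b), we give the noise a polynomial tail. Misjudging the standard deviation of an example by a constant factor then changes its importance by only a small power of $B$. So a few random directions can stand in for the matrix $M$.

### 4.1. The potential

In Sections 4.1–4.4 we assume that $(s_P)$ has a resampler and that

$$m,\ d,\ \|c\|,\ \|a_P\|,\ |b_P|\le B,\qquad B^{-1}I\preceq Q\preceq BI.\tag{3}$$

Let $f^*=\min f$, and let $w_q=-Q^{-1}c$ be the minimizer of $q$.

Set $p=\lfloor\delta\ln B/(2\ln\ln B)\rfloor$, and let $Z=2^J$ be the least power of two with $Z\ge3\sqrt p\,B^{11/p}$. Put

$$K=40Z^2\ln B,\qquad\varepsilon=\frac1{128K}.$$

Then $Z$, $K$ and $1/\varepsilon$ are $\tilde O(1)$. Let $r$ be a random variable with

$$\Pr[r=2^j]=\pi_j=\pi_02^{-pj}\qquad(0\le j\le J).$$

Since $p$ is large, $\pi_0\ge1/2$ and $1\le\mathbb E r\le\kappa:=\mathbb E r^2\le2$.

A *state* is a pair $\theta=(w,M)$ with $M\succ0$. Choose $C$ with $CC^\top=M$, and let $g$ be a standard Gaussian vector independent of $r$. We write $\bar f,\bar q,\bar L$ for the expectations of $f,q,L$ at $w+rCg$. With $N_P=(a_P^\top Ma_P)^{1/2}$ and a standard Gaussian scalar $\gamma$,

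$$\bar q(\theta)=q(w)+\tfrac\kappa2\operatorname{tr}(QM),\qquad\bar L(\theta)=\sum_P\lambda_P(\theta),\qquad\lambda_P(\theta)=\mathbb E\,(s_P(w)+rN_P\gamma)_+.$$

Jensen's inequality gives $\bar q(\theta)\ge q(w)$ and $\bar L(\theta)\ge L(w)$. The potential is

$$F_t(\theta)=t\bar f(\theta)-\tfrac12\ln\det M.$$

A state is *$a$-optimal for $t$* if its potential is within $a$ of the minimum.

The *chart at $\theta$* describes every state uniquely as $(w+Cu,\,CW^2C^\top)$, with $u\in\mathbb R^d$ and $W$ symmetric positive definite. In this chart,

$$\bar f=\mathbb E f\big(w+C(u+rWg)\big),\qquad F_t=t\bar f-\ln\det W+\text{const}.$$

Thus $\bar f$, $\bar q$ and each $\lambda_P$ are convex in $(u,W)$, and the same formulas extend them convexly to $W=0$. The potential is smooth and strictly convex in the chart. Since $\bar f\ge\bar q$, it has compact sublevel sets. So it has a unique minimizer $\theta_t=(w_t,M_t)$.

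A state $(w',M')$ is *near* $\theta$ if $\|w'-w\|_{M^{-1}}\le1$ and $M/4\preceq M'\preceq4M$. In the chart at $\theta$, this is the convex set $\|u\|\le1$, $I/2\preceq W\preceq2I$.

### 4.2. The path of minimizers

**Lemma 3.** *Let $t\le4B^2$, and let $\theta=(w,M)$ be $1/4$-optimal for $t$. Then*

$$\bar f(\theta)\le f^*+\frac{2d}t,\qquad\max\{\|M\|,\|w-w_q\|^2\}\le4B^5+\frac{4B^2}t,\qquad t\sum_PN_P\le B^8.$$

*Proof.* Write the minimizer of $f$ as $w+Cu$. The point $(u/2,I/2)$ of the chart at $\theta$ is the midpoint of $(0,I)$ and $(u,0)$. By convexity, its potential is at most

$$F_t(\theta)-\tfrac t2\big(\bar f(\theta)-f^*\big)+d\ln2.$$

This is at least $F_t(\theta)-1/4$, which gives the first bound.

We have $\|w_q\|\le B^2$ and hence $L(w_q)\le2B^4$. So

$$\bar q(\theta)-q(w_q)\le f^*+2d/t-q(w_q)\le2B^4+2B/t.$$

The second bound follows from $Q\succeq I/B$. It gives $t^2\|M\|\le80B^9$, and so $t\sum_PN_P\le9B^{6.5}\le B^8$. □

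In the chart at $\theta_t$, the gradient of $t\bar f$ at $(0,I)$ equals that of $\ln\det W$. Convexity therefore gives

$$t\bar f(u,W)-t\bar f(0,I)\ge\operatorname{tr}(W-I).\tag{4}$$

**Lemma 4.** *For $\vartheta\ge0$, the state $\theta_t$ is $(d\vartheta^2/2)$-optimal for $t'=(1+\vartheta)t$.*

*Proof.* Let $\sigma_1,\dots,\sigma_d$ be the eigenvalues of $W$. By (4),

$$F_{t'}(u,W)-F_{t'}(0,I)\ge\sum_i\big[(1+\vartheta)(\sigma_i-1)-\ln\sigma_i\big]\ge d\big(\ln(1+\vartheta)-\vartheta\big)\ge-\frac{d\vartheta^2}2.\qquad\square$$

The next lemma turns closeness in potential into closeness of states.

**Lemma 5.** *Let $t\le4B^2$, and let $(w,M)$ be $2\varepsilon$-optimal for $t$. Then $M_t/2\preceq M\preceq2M_t$ and $\|w-w_t\|_{M_t^{-1}}\le1/4$.*

*Proof.* In the chart at $\theta_t$, inequality (4) gives $\sum_i(\sigma_i-1-\ln\sigma_i)\le2\varepsilon\le1/20$. Each term is nonnegative, so every $\sigma_i$ lies in $[1/\sqrt2,\sqrt2]$. This proves the first claim.

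Let $F(x)=\min_MF_t(x,M)$, with minimizer $M(x)$. The function $F$ is convex, and it is smooth by the implicit function theorem. We show that

$$\nabla^2F(x)\succeq M(x)^{-1}/K\qquad\text{whenever }F(x)\le F(w_t)+2\varepsilon.\tag{5}$$

Work in the chart at $(x,M(x))$. Paths with $a_P=0$ contribute constants and can be ignored. Let $\varphi$ be the standard Gaussian density, and put

$$\tilde Q=C^\top QC,\qquad e_P=\frac{C^\top a_P}{N_P},\qquad\tau_{Pj}=\frac{s_P(x)}{2^jN_P},\qquad\omega_{Pj}=t\,\pi_j2^jN_P\,\varphi(\tau_{Pj}).$$

Each $e_P$ is a unit vector. The function $\psi(s,\sigma)=\mathbb E(s+\sigma\gamma)_+$ satisfies $\partial_\sigma\psi=\varphi(\tau)$, where $\tau=s/\sigma$. Its second derivative in the direction $(\dot s,\dot\sigma)$ is $\varphi(\tau)(\dot s-\tau\dot\sigma)^2/\sigma$. In the chart,

$$\lambda_P=\sum_j\pi_j\,\psi\big(s_P(x)+N_P\,e_P\cdot u,\ 2^jN_P\|We_P\|\big).$$

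Since $M(x)$ is optimal, the derivative of $F_t$ in $W$ vanishes at $(0,I)$. That is,

$$t\kappa\tilde Q+\sum_{P,j}\omega_{Pj}\,e_Pe_P^\top=I.\tag{6}$$

Let $H(u,A)$ be the second derivative of $F_t$ at $(0,I)$ in a direction $(u,A)$, with $A$ symmetric. We drop the nonnegative terms that come from the convexity of $\|We_P\|$ and of $\operatorname{tr}(\tilde QW^2)$, and obtain

$$H(u,A)\ge t\,u^\top\tilde Qu+\sum_{P,j}\omega_{Pj}\big(2^{-j}e_P\cdot u-\tau_{Pj}\,e_P^\top Ae_P\big)^2+\operatorname{tr}A^2.$$

Let $\tau_0^2=18\ln B$, and call $(P,j)$ *good* if $|\tau_{Pj}|\le\tau_0$. By Lemma 3, the other pairs have total weight at most $2B^8\varphi(\tau_0)\le1/2$. By (6),

$$\operatorname{tr}A^2\ge\sum_{P,j}\omega_{Pj}\|Ae_P\|^2\ge\tau_0^{-2}\sum_{\text{good}}\omega_{Pj}\big(\tau_{Pj}\,e_P^\top Ae_P\big)^2.$$

Apply the inequality $(a-b)^2+b^2/\tau_0^2\ge a^2/(1+\tau_0^2)$ to each good pair. Using $2^j\le Z$, $\kappa\le2$ and (6), we get

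$$H(u,A)\ge\frac{t\kappa\,u^\top\tilde Qu+\sum_{\text{good}}\omega_{Pj}(e_P\cdot u)^2}{(1+\tau_0^2)Z^2}\ge\frac{\|u\|^2}{2(1+\tau_0^2)Z^2}\ge\frac{\|u\|^2}K.$$

The second derivative of $F$ at $x$ in the direction $Cu$ is $\min_AH(u,A)$. This proves (5).

By convexity, (5) applies on the whole segment from $w_t$ to $w$. On this segment $M(x)\preceq2M_t$, by the first claim. Since $\nabla F(w_t)=0$,

$$\frac1{64K}=2\varepsilon\ge F(w)-F(w_t)\ge\frac{\|w-w_t\|^2_{M_t^{-1}}}{4K}.\qquad\square$$

### 4.3. A local model from a few sweeps

Let $1/B\le\eta\le1/10$, and set

$$t_0=\frac{\varepsilon^2}{16B^5},\quad T=\Big\lceil2\sqrt{d/\varepsilon}\,\ln\frac{2B^2}{t_0}\Big\rceil,\quad\zeta=\frac\eta{5T},\quad\beta=\frac{\varepsilon\eta}{100d},\quad\ell=\Big\lceil7\ln\frac m\zeta\Big\rceil.$$

Then $T=\tilde O(\sqrt d)$, $\ell=O(\log B)$ and $1/\zeta=\tilde O(\sqrt d/\eta)\le\tilde O(B^{3/2})$. Algorithm 1 builds the model. The number $D$ is fixed in the proof of Lemma 6.

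**Algorithm 1.** Building the model at $\theta=(w,M)$

1. Draw independent standard Gaussian vectors $g_1,\dots,g_\ell$.
2. For $1\le i\le\ell$ and $0\le j\le J$, make a sweep at $x_{ij}=w+2^jCg_i$. Let $\mu$ be the average of the resulting distributions.
3. Draw $P_1,\dots,P_D$ independently from $\mu$, and return the function
$$\hat L(\theta')=\frac1D\sum_{i=1}^D\frac{\lambda_{P_i}(\theta')}{\mu(P_i)}.$$

**Lemma 6.** *Let $t_0\le t\le4B^2$, and let $\theta$ be $\varepsilon$-optimal for $t$. For some $D=(d/\eta)^{O(1)}\tilde O(B^{2\delta/3})$, the following hold with probability at least $1-5\zeta$. The points $x_{ij}$ have norm $B^{O(1)}$, the function $t\hat L$ is $B^{O(1)}$-Lipschitz in the chart at $\theta$, and all $\theta'$ near $\theta$ satisfy*

$$t\,|\hat L(\theta')-\bar L(\theta')|\le\beta\big(t\bar L(\theta)+1\big)+\varepsilon/10.\tag{7}$$

*Proof.* Throughout, $N_P$ refers to $\theta$. Let

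$$U_P=\sum_{i,j}\pi_j\,(s_P(x_{ij}))_+,\qquad U=\sum_PU_P.$$

Note that $\mathbb EU=\ell\bar L(\theta)$. Each of the following events fails with probability at most $\zeta$:

1. For every $P$, some $i$ satisfies $a_P\cdot Cg_i\ge N_P$.
2. $U\le\ell\bar L(\theta)/\zeta$.
3. $\sum_i\|g_i\|^2\le\ell d/\zeta$.

The first bound follows from $\Pr[\gamma\ge1]>1/7$ and a union bound over the paths. The others follow from Markov's inequality. Fix vectors $g_i$ for which all three events hold. Event 3 and Lemma 3 bound the norms of the $x_{ij}$.

*The numbers $U_P$ dominate the losses near $\theta$.* Let $X=1+2r|\gamma|$. For $\theta'$ near $\theta$, we have $\lambda_P(\theta')\le\mathbb E(s_P(w)+N_PX)_+$. Also,

$$\mathbb EX^p\le\mathbb Er^p\cdot\mathbb E(1+2|\gamma|)^p\le(J+1)(3\sqrt p)^p=:Y.$$

It follows that

$$\Pr[X>2^{j-1}]\le2^{p+1}Y\pi_j,\qquad\mathbb E(X-Z)_+\le YZ^{1-p}=\tilde O(B^{-11}).$$

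By the choice of $p$, we have $2^{p+1}Y\le B^{\delta/4+o(1)}\le B^{\delta/3}$. Round $\min\{X,Z\}$ up to a power of two and apply event 1. This gives

$$\begin{aligned}\lambda_P(\theta')&\le\sum_{j=0}^J\Pr[X>2^{j-1}]\,(s_P(w)+2^jN_P)_++N_P\,\mathbb E(X-Z)_+\\&\le B^{\delta/3}U_P+\tilde O(B^{-11})N_P.\end{aligned}\tag{8}$$

*Concentration.* Let $\lambda_P^\circ(\theta')=\min\{\lambda_P(\theta'),B^{\delta/3}U_P\}$. Since $\pi_jL(x_{ij})\le U$, inequality (2) gives

$$U_P\le\Lambda\ell(J+1)\,\mu(P)\,(U+B^{-3}).$$

Together with event 2 and $tB^{-3}\le1$, this yields

$$0\le\frac{t\lambda^\circ_P(\theta')}{\mu(P)}\le\Xi\,\big(t\bar L(\theta)+1\big),\qquad\Xi=\frac{B^{\delta/3}\Lambda\ell^2(J+1)}\zeta.$$

Take a $B^{-11}$-net of the states near $\theta$, in the norm $\|u\|+2\|W\|$. It has size at most $\mathcal N=B^{O(d^2)}$. Put $D=\lceil(\Xi/\beta)^2\ln(2\mathcal N/\zeta)\rceil$. By Hoeffding's inequality, with probability at least $1-\zeta$, every net point $\theta''$ satisfies

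$$t\,\Big|\frac1D\sum_i\frac{\lambda^\circ_{P_i}(\theta'')}{\mu(P_i)}-\sum_P\lambda_P^\circ(\theta'')\Big|\le\beta\big(t\bar L(\theta)+1\big).\tag{9}$$

*The remaining error.* By Markov's inequality and Lemma 3, with probability at least $1-\zeta$,

$$\frac tD\sum_i\frac{N_{P_i}}{\mu(P_i)}\le\frac{B^8}\zeta.\tag{10}$$

Each $\lambda_P$ is $N_P$-Lipschitz in the norm above, so (10) proves the Lipschitz claim. For $\theta'$ near $\theta$, let $\theta''$ be the closest net point. By (8),

$$|\lambda_P(\theta')-\lambda_P^\circ(\theta'')|\le\tilde O(B^{-11})N_P.$$

By (10) and Lemma 3, replacing $\lambda_P^\circ(\theta'')$ with $\lambda_P(\theta')$ changes the left side of (9) by at most $\tilde O(B^{-3}/\zeta)=\tilde O(B^{-3/2})$. This is at most $\varepsilon/10$, which proves (7). □

### 4.4. Following the path

**Algorithm 2.** Path following up to a target $t_1\in[1,2B^2]$

1. Let $t=t_0$ and $\theta=(w_q,(t_0\kappa Q)^{-1})$.
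2. While $t<t_1$:
   - (a) Build $\hat L$ at $\theta$ by Algorithm 1.
   - (b) If $t\hat L(\theta)\ge4d/\eta$, leave the loop.
   - (c) Multiply $t$ by $1+\sqrt{\varepsilon/d}$.
   - (d) Minimize $t(\bar q+\hat L)-\frac12\ln\det M$ over the states near $\theta$, to within $\varepsilon/5$. Replace $\theta$ by the result.
3. Return $t$ and $\theta$.

**Proposition 1.** *With probability at least $1-\eta$, Algorithm 2 returns $t\le2t_1$ and a state $\theta$ that is $\varepsilon$-optimal for $t$, such that $t\ge t_1$ or $t\bar L(\theta)\ge2d/\eta$. It uses $\tilde O(\sqrt d)$ sweeps and additional time $(d/\eta)^{O(1)}B^\delta$.*

*Proof.* We show by induction that $\theta$ is $\varepsilon$-optimal for $t$. The initial state minimizes $t_0\bar q-\frac12\ln\det M$. Since $\bar L\ge0$, its potential exceeds the minimum by at most

$$t_0\bar L(\theta)\le t_0\big(2B^4+2B^2\sqrt{B/t_0}\big)\le\varepsilon.$$

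There are at most $T$ iterations. With probability at least $1-5T\zeta=1-\eta$, the conclusion of Lemma 6 holds in every iteration that starts with an $\varepsilon$-optimal state. Consider such an iteration.

If step (b) leaves the loop, then (7) at $\theta'=\theta$ gives $t\bar L(\theta)\ge2d/\eta$. Otherwise it gives $t\bar L(\theta)\le6d/\eta$, so the right side of (7) is at most $\varepsilon/5$. Let $t'\le2t$ be the new parameter. The function in step (d) then differs from $F_{t'}$ by at most $2\varepsilon/5$ on the states near $\theta$.

By Lemma 4, $\theta_t$ is $\varepsilon$-optimal for $t'$. Apply Lemma 5 to $\theta=(w,M)$ at $t$, and to $\theta_t$ at $t'$. We obtain $M/4\preceq M_{t'}\preceq4M$ and

$$\|w_{t'}-w\|_{M^{-1}}\le2\cdot\tfrac14+\sqrt2\cdot\tfrac14<1.$$

Thus $\theta_{t'}$ is near $\theta$. The result of step (d) is therefore optimal for $t'$ to within $2\cdot2\varepsilon/5+\varepsilon/5=\varepsilon$.

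Each iteration makes $\ell(J+1)=\tilde O(1)$ sweeps. In the chart at $\theta$, step (d) minimizes a convex function of variation $B^{O(1)}$ over a convex body in dimension $O(d^2)$. The body lies between two balls whose radii have ratio $O(\sqrt d)$. So the ellipsoid method needs $\tilde O(d^4)$ evaluations of the function and its gradient [19, Theorem 2.4]. Each evaluation takes time $\tilde O(D)\,d^{O(1)}$, by the closed form of $\psi$. We abort any run that exceeds the resulting time bound. □

*Proof of Theorem 3.* Add $\|w\|^2/(2B^4)$ to $q$. This increases $q$ everywhere, and raises $f$ by at most $1/(2B^2)$ on the ball of radius $B$. Now (3) holds with $B^4$ in place of $B$. Run Algorithm 2 with the parameters $B^4$, $\delta/4$ and $t_1=2dB^4$, using the first resampler of Lemma 2. Let $\theta=(w,M)$ be the result.

If $t\ge t_1$, Lemma 3 gives $\bar f(\theta)\le f^*+B^{-4}$. Otherwise $\eta\bar L(\theta)\ge2d/t$, and Lemma 3 gives $\bar q(\theta)+(1-\eta)\bar L(\theta)\le f^*$. In both cases, Jensen's inequality shows that $\hat w=w$ satisfies the claim. □

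### 4.5. Logarithmic dependence on the precision

For linear programs we may rescale the constraints. This lets us restart Algorithm 2 many times with the same value of $B$.

*Proof of Theorem 4.* We may assume $c\ne0$. Replace $B$ by $B^4$ and $\delta$ by $\delta/4$. In the new notation put $R=B^{1/3}$, so that $d\le B^{1/4}$. Say that an ellipsoid *rounds* a body if it lies in the body and its dilation by $R$ contains the body. The given ellipsoid rounds $\mathcal K$.

A phase adds one constraint of the form $c\cdot w\le\text{const}$. It at least halves the range of the objective, and it finds an ellipsoid that rounds the new body. Each added constraint implies the previous one, so one extra edge in $\Gamma$ suffices. We run $\lceil\log_2(1/\nu)\rceil$ phases with $\eta=1/(10\lceil\log_2(1/\nu)\rceil)$, and output the center of the last ellipsoid. It remains to describe a phase.

*The penalized problem.* Change coordinates so that the current ellipsoid is the unit ball. Scale the objective so that $\|c\|=1$. Its minimum over the current body $\mathcal K$ is $-v$ with $1\le v\le R$, and its range is at least 2.

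Divide each constraint by its slack at the origin. It then has the form $\hat s_P(x)=\hat a_P\cdot x-1\le0$, with $\|\hat a_P\|\le1$. Define

$$q(x)=c\cdot x+\frac{\|x\|^2}{2B},\qquad L(x)=\sum_P\big(2R\,\hat s_P(x)\big)_+.$$

Condition (3) holds, and the second resampler of Lemma 2 applies. Run Algorithm 2 with $t_1=90d$. Let $t$ and $\theta=(w,M)$ be its output, and put $\Delta=d/t\ge1/180$.

For any $x$, let $y=\max_P(\hat s_P(x))_+$. Then $x/(1+y)\in\mathcal K$, so $c\cdot x\ge-v-Ry$. Hence

$$f(x)\ge-v+L(x)/2\quad\text{for all }x.$$

On $\mathcal K$ we have $f(x)\le c\cdot x+R^2/(2B)\le c\cdot x+\Delta$. Lemma 3 now gives

$$-v\le\bar f(\theta)\le-v+3\Delta,\qquad\bar L(\theta)\le6\Delta,\qquad c\cdot w\le-v+3\Delta.$$

In particular $t\bar L(\theta)\le6d<2d/\eta$. By Proposition 1, $t\ge t_1$ and so $\Delta\le1/90$.

*An inscribed ellipsoid.* Let $\mathcal E=\{x:\|x-w\|_{M^{-1}}\le1\}$. The event that $r=1$ and $\gamma\ge1$ has probability at least $1/14$. So for every $P$,

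$$6\Delta\ge\lambda_P(\theta)\ge\frac R7\max_{x\in\mathcal E}\hat s_P(x).$$

Put $\xi=42\Delta/R\le1$. The ellipsoid $\mathcal E'=\mathcal E/(1+\xi)$, scaled about the origin, is then contained in $\mathcal K$. Its center $w'$ satisfies

$$c\cdot w'\le-v+\xi v+3\Delta\le-v+45\Delta.$$

Since $\mathcal E'$ is symmetric about $w'$ and $c\cdot x\ge-v$ on it, it lies in

$$\mathcal K'=\mathcal K\cap\{x:c\cdot x\le c\cdot w'+45\Delta\}.$$

The body $\mathcal K'$ contains all optimal points. The range of the objective on it is at most $90\Delta\le1$, which is at most half the old range.

*The outer bound.* Let $x=w+Cu\in\mathcal K'$. Then $f(x)\le-v+91\Delta\le\bar f(\theta)+91\Delta$. Put $a=\varepsilon/(93d)$, and consider the point $(au,(1-a)I)$ of the chart at $\theta$. By convexity, its potential is at most

$$F_t(\theta)+91ad-d\ln(1-a)\le F_t(\theta)+\varepsilon.$$

So Lemma 5 applies to this state and to $\theta$. Their means differ by at most $1/2$ in the norm $\|\cdot\|_{M_t^{-1}}$, and hence $a\|u\|\le1$.

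Thus $\|x-w\|_{M^{-1}}\le93d/\varepsilon$ for all $x\in\mathcal K'$, including $w'$. The dilation of $\mathcal E'$ by $372d/\varepsilon$ therefore contains $\mathcal K'$. This factor is $\tilde O(B^{1/4})\le R$, so $\mathcal E'$ rounds $\mathcal K'$.

Summing the running times and failure probabilities of Proposition 1 over the phases completes the proof. □

### 4.6. The margin problems

We turn $G$ into an affine diagram as follows. An edge $e$ of $G^+$ gets the function $-\sum_{j\in\Phi(e)}\alpha_j$, and an edge of $G^-$ gets $+\sum_{j\in\Phi(e)}\alpha_j$. The two root edges get a new variable $\rho$. By Property 2, the path of an example $z$ represents $\rho-\alpha\cdot z$. Further affine functions are added as edges from the root to the leaf.

In the proofs below, the parameters of Theorems 3 and 4 are bounded by a fixed power of $B$. This power is absorbed by decreasing $\delta$.

*Proof of Theorem 1.* We maximize $\rho$ over $(\alpha,y,\rho)\in\mathbb R^{2n+1}$ subject to

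$$\rho\le\alpha\cdot z_i,\qquad-y_j\le\alpha_j\le y_j,\qquad\sum_jy_j\le1,\qquad\rho\ge-2.$$

The diagram has size $O(\|G\|+n)$. Consider the point with $\alpha=0$, $y_j=1/(2n)$ and $\rho=-1$. The feasible region contains the ball of radius $1/(3n)$ around it, and lies in the ball of radius 3. The range of $\rho$ is at most 3. Apply Theorem 4 with precision $\nu/3$. □

*Proof of Theorem 2.* Write $k'=(1+\eta)k$. We apply Theorem 3 with $\eta/10$ in place of $\eta$, and use $1-\eta/10\ge1/(1+\eta)\ge1/2$.

For the 1-norm, take $q=-\rho$ and

$$L=\frac1k\sum_i(\rho-\alpha\cdot z_i)_++2\sum_j\big[(\alpha_j-y_j)_++(-\alpha_j-y_j)_+\big]+2\Big(\sum_jy_j-1\Big)_+.$$

The function $f$ takes the value $-\rho_k^*$ at a point of norm at most 2. The last two terms of $L$ add up to at least $2(\|\alpha\|_1-1)_+$. So with additive error $\nu$, the output satisfies

$$\rho_{k'}(\alpha)-(\|\alpha\|_1-1)_+\ge\rho_k^*-\nu.$$

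Return $\alpha/\max\{1,\|\alpha\|_1\}$. By homogeneity and $\rho_{k'}(\alpha)\le\|\alpha\|_1$, this scaling lowers the soft margin by at most $(\|\alpha\|_1-1)_+$.

For the 2-norm, take $q=\frac12\|\alpha\|^2-\rho$ and $L=\frac1k\sum_i(\rho-\alpha\cdot z_i)_+$. Multiplying an optimal vector by $\rho_k^*\ge0$ shows that $f$ is at most $-(\rho_k^*)^2/2$ at a point of norm $O(n)$. So with additive error $\nu^2/2$, the output satisfies

$$\rho_{k'}(\alpha)\ge\tfrac12\|\alpha\|^2+\tfrac12(\rho_k^*)^2-\tfrac12\nu^2.$$

Let $a=\max\{\|\alpha\|,\nu\}$. Since $\|\alpha\|^2\ge a^2-\nu^2$, the right side is at least $a\rho_k^*-\nu^2$. Hence $\alpha/a$ lies in the unit ball and has $\rho_{k'}(\alpha/a)\ge\rho_k^*-\nu$. □

### 4.7. Diagrams with repeated examples

No proof above uses Property 3. If several paths represent the same example, the theorems hold with $m$ equal to the number of paths. The hard margin does not change. The soft margin then counts each example with its multiplicity.

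## 5. Conclusions

We showed that about $\sqrt n$ sweeps suffice to maximize margins over an NZDD. The dependence on the precision is logarithmic for the 1-norm hard margin and for well-rounded linear programs. At inverse polynomial precision, the result also covers the 2-norm margin and, with a $1+\eta$ slack, the soft margin.

The additive term limits the result in two ways. Its power of $n$ is large, and we do not claim that the algorithm is practical. Its factor $m^\delta$ gives no improvement for diagrams with exponentially many paths. We leave open whether this factor can be replaced by a power of $\log m$, and whether fewer than $\sqrt n$ sweeps are possible at high precision.
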